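\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1 \Vert}

\title{What a Layer Is Worth: A Sharp Depth Hierarchy\\ for Deep Norms with Max-Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Norms are neural networks that satisfy the triangle inequality by construction. One large max-pooling layer already makes them universal, which leaves open what depth is for. For every fixed $r$ we give an explicit norm on $\R^N$, $N=n^{2r+1}$, that a linear-size network with $r+1$ max-pooling layers computes exactly. With $k\le r$ layers and pools of polynomial size, the best distortion is $n^{r+1-k}$ up to polylogarithmic factors, whatever the width and the weights. Removing a single layer at constant distortion forces pools of size $e^{\Omega(n)}$, which is optimal up to a logarithm in the exponent. When $r$ is much larger than $k$, a $k$-layer network does barely better than Euclidean distance. The bounds also hold for distances in an explicit finite graph, with an arbitrary encoder. The same argument separates all adjacent depths of Input Convex Neural Networks with max-pooling, exponentially and at constant mean error under an explicit distribution on the cube. Finally, we show that the worst-case distortion of $k$-layer Deep Norms with pools of size $S$ and unlimited width, over symmetric metrics on a finite set $V$, is $\Theta(1+\log|V|/(k\log S))$.
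\end{abstract}

\section{Introduction}

A learned distance is usually computed in two steps. An encoder $\phi$ maps inputs to a latent space, and a head $F$ returns $F(\phi(y)-\phi(x))$. If $F$ is a norm, the triangle inequality holds for every choice of weights. The Euclidean head is the common choice, but it cannot represent many graph distances, however strong the encoder is \citep{llr}. \citet{pitis} therefore proposed to learn the head. Their Deep Norms, Wide Norms and Neural Metrics are built from linear maps, non-negative sums and maxima. Other learned heads have followed \citep{wang}.

The theory of these heads rests on universal approximation, which cannot tell them apart: any norm is close to a maximum of exponentially many linear functions. \citet{pitis} suggest that depth lets Deep Norms represent hierarchical distances efficiently, and they leave the asymptotic distortion of their architectures as an open problem. Neither issue is settled by the known depth lower bounds for convex networks, which concern ReLUs or pairwise maxima \citep{valerdi,bakaev,bby}. Large pools escape those bounds. A lower bound for distances must also survive the encoder, which can do arbitrary computation before the head is applied.

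\medskip
How much distortion does one more layer remove?
\medskip

We answer this question for networks whose depth is the number of max-pooling layers. Our contributions are: (1) an explicit family of norms for which the optimal distortion is determined at every depth, up to polylogarithmic factors when the depth is fixed and pools have polynomial size (Theorem~\ref{thm:norm}); (2) an exponential separation between all adjacent depths of Input Convex Neural Networks \citep{amos} with max-pooling and unrestricted weights (Theorem~\ref{thm:icnn}); (3) the same distortion bounds for distances in a finite graph under any encoder (Theorem~\ref{thm:graph}), from which it follows that shallow heads can be nearly as bad as the Euclidean head on distances that a small deep head represents exactly (Corollary~\ref{cor:euclid}); and (4) the worst-case distortion of Deep Norms of unlimited width on finite symmetric metrics, up to absolute constants (Theorem~\ref{thm:worst}). All results are unconditional. The first three come from a single inequality, Lemma~\ref{lem:main}.

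\section{Depth for Norms}

\subsection{Preliminaries}

Fix a \textbf{pool size} $S\ge2$. On any finite-dimensional real vector space, let $\D_0(S)$ be the set of linear functions. Let $\D_k(S)$ be the set of real-valued pointwise limits of finite sums of \textbf{pools}
\[
\max(F_1,\dots,F_{S'}),\qquad S'\le S,\quad F_s\in\D_{k-1}(S).
\]
These classes increase with $k$. They are closed under non-negative combinations and under precomposition with linear maps, so signed weights on the input and skip connections are allowed. Width is unrestricted and may be infinite. Every member is convex and positively homogeneous. The non-negative members are asymmetric semi-norms, and we call them \textbf{$k$-layer Deep Norms}. The next proposition places the architectures of \citep{pitis} in these classes. Proofs not given in the main text are in Appendix~\ref{app}.

\begin{proposition}\label{prop:classes}
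(i) A Deep Norm with $k$ layers of ReLU, leaky ReLU or MaxReLU activations and a non-negative linear read-out is in $\D_k(2)$. With a MaxMean read-out over $S$ units it is in $\D_{k+1}(S)$.
(ii) For $1\le q\le\infty$, the $\ell_q$ norm of $S$ non-negative members of $\D_{k-1}(S)$ is in $\D_k(S)$.
(iii) A symmetric Wide Norm with $S$ Mahalanobis components, of any dimensions, is in $\D_2(S)$.
\end{proposition}

We also consider finite networks with biases. In a $k$-layer \textbf{max-pooling ICNN}, each layer consists of pools. Each argument of a pool is an affine function of the input plus a non-negative combination of pools from earlier layers, and so is the output. The \textbf{size} is the total number of arguments of all pools. A ReLU is a pool with two arguments.

A head $F$ and an encoder $\phi$ represent a metric $d$ with \textbf{distortion} at most $D$ if, after rescaling $F$,
\begin{equation}\label{eq:dist}
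d(x,y)\le F(\phi(y)-\phi(x))\le D\,d(x,y)\qquad\text{for all }x,y.
\end{equation}
In this section $d$ comes from a norm and $\phi$ is the identity.

\subsection{Series-Parallel Norms}

Fix integers $n\ge2$ and $r\ge1$, and put $N=n^{2r+1}$. We organize the $N$ coordinates into a tree. A \textbf{node} of rank $0$ is a block of $n$ coordinates. A node $v$ of rank $h\ge1$ is the disjoint union of $n^2$ children $v_{ij}$ of rank $h-1$, arranged in a square. The root has rank $r$. Define
\[
\norm{x}_v=\max_{i\in v}|x_i|\quad(\text{rank }0),\qquad\qquad
\norm{x}_v=\max_{i\le n}\ \sum_{j\le n}\norm{x}_{v_{ij}}\quad(\text{rank}\ge1).
\]
The \textbf{series-parallel norm} $\norm{x}$ is the norm at the root. It is the time needed to finish a task in which the rows of each square run in parallel and the entries of each row run in sequence. It is computed by an $(r+1)$-layer Deep Norm of size at most $3N$, with pools of size at most $2n$.

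We test a network on two random vectors, $Y_v$ and $Z_v$, supported on $v$. At rank $0$, $Y_v$ has a random sign in one uniformly random coordinate, and $Z_v$ has independent random signs in all $n$ coordinates. At higher ranks,
\[
Y_v=\sum_{j\le n}Y_{v_{Ij}},\qquad\qquad Z_v=\sum_{i\le n}Z_{v_{iJ_i}},
\]
where $I,J_1,\dots,J_n$ are uniform and all choices are independent. Thus $Y_v$ fills one row, while $Z_v$ uses one entry of every row. Writing $Y,Z$ for the vectors at the root, we always have
\begin{equation}\label{eq:YZ}
\norm{Y}=n^r,\qquad\qquad\norm{Z}=1.
\end{equation}

\subsection{The Depth Hierarchy}

For a convex function $F$, let $F^\circ(x)=\frac12(F(x)+F(-x))-F(0)$. Throughout,
\[
p=\ln(2SN^3),\qquad\qquad c_r=(800Kr^2)^{-r},
\]
where $K\ge1$ is the absolute constant in Talagrand's inequality \eqref{eq:tal}. The following lemma limits how well a shallow network can separate $Y$ from $Z$.

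\begin{lemma}[Comparison]\label{lem:main}
Let $1\le k\le r$ and $p\le n$, and put $A=n^{k-1}p^{r+1-k}/(4c_r)$.
\begin{enumerate}
\item[(a)] Every $F\in\D_k(S)$ satisfies $\E F(Y)\le A\,\E F(Z)$.
\item[(b)] For every $k$-layer max-pooling ICNN $F$ of size at most $S$, there is a set $\Omega$ with $\Pr(Y\notin\Omega)\le1/N$ and $\E[F^\circ(Y/A)\one_{Y\in\Omega}]\le\E F^\circ(Z)$.
\end{enumerate}
\end{lemma}

The inequality in (a) is linear in $F$, so sums preserve it and width does not matter. A pool can only exploit unusually large values of its arguments. We show that any such value on $Y$ is explained by a single node that $Y$ visits, and that $Z$ finds such nodes almost as often as $Y$ does. As a result, each layer can gain the full factor $n$ at only one rank. At the other ranks the gain is $O(p)$.

\begin{theorem}[Depth hierarchy for Deep Norms]\label{thm:norm}
Let $1\le k\le r$, and let $D_k(S)$ be the infimum of the distortions with which members of $\D_k(S)$ represent the series-parallel norm. Then
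\[
D_k(S)\ \ge\ c_r\left(\frac{n}{\ln(2SN^3)}\right)^{r+1-k}\ \text{ for all }S\ge2,\qquad\quad D_k(2N)\ \le\ n^{r+1-k}.
\]
Moreover, for every integer $1\le D\le n$, $r$ layers achieve distortion $D$ with pools of size $n^2(2n)^{\lceil n/D\rceil}$, and they require pools of size at least $e^{c_rn/D}/(2N^3)$ to do so.
\end{theorem}

\begin{proof}
The lower bound is trivial if $p>n$. Otherwise, $\norm{\cdot}\le F\le D\norm{\cdot}$, \eqref{eq:YZ} and Lemma~\ref{lem:main}(a) give $n^r\le AD$. The case $k=r$ gives the bound on pool size.

A node $v$ of rank $h$ has $\max_{i\in v}|x_i|\le\norm{x}_v\le n^h\max_{i\in v}|x_i|$. Replace the norm at each node of rank $h=r+1-k$ by this maximum. The result has $k$ layers, size at most $3N$ and distortion at most $n^{r+1-k}$.

Finally, split each row of each rank-$1$ node into at most $D$ groups of at most $\lceil n/D\rceil$ entries, and replace the row sum by the largest group sum. This loses a factor of at most $D$. The modified norm of a rank-$1$ node is a single maximum of at most $n^2(2n)^{\lceil n/D\rceil}$ linear functions, so one layer is saved.
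\end{proof}

Each layer is therefore worth one factor of $n$, as Table~\ref{tab} shows.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
Layers & $1$ & $2$ & $\cdots$ & $r-1$ & $r$ & $r+1$\\
\midrule
Optimal distortion & $n^r$ & $n^{r-1}$ & $\cdots$ & $n^2$ & $n$ & $1$\\
\bottomrule
\end{tabular}
\caption{Distortion of the series-parallel norm, up to polylogarithmic factors, for fixed $r$ and $2N\le S\le N^{O(1)}$. By John's theorem, a Mahalanobis norm achieves $\sqrt N=n^{r+1/2}$.}\label{tab}
\end{table}

\subsection{Application: Input Convex Neural Networks}

Biases let a network apply thresholds, which can turn a small multiplicative gap into a large one. Part (b) of Lemma~\ref{lem:main} handles this by rescaling the input. Let $\mu$ be the equal mixture of the laws of $0$, $Z$ and $2Y/n^r$. It is supported in $[-1,1]^N$, and on its support the series-parallel norm takes the values $0$, $1$ and $2$. This norm is $\sqrt N$-Lipschitz with respect to $\ell_2$.

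\begin{theorem}[Depth hierarchy for max-pooling ICNNs]\label{thm:icnn}
The series-parallel norm is computed by an $(r+1)$-layer max-pooling ICNN of size at most $3N$. Every $r$-layer max-pooling ICNN $F$ of size at most $e^{c_rn}/(2N^3)$, with any weights and biases, satisfies
\[
\E_{x\sim\mu}\big|F(x)-\norm{x}\big|\ \ge\ 1/4 .
\]
\end{theorem}

\begin{proof}
Let $e_0,e_Z,e_Y$ be the mean errors on the three components of $\mu$. Here $p\le c_rn$, so Lemma~\ref{lem:main}(b) applies with $k=r$ and $A\le n^r/4$. Put $\pi=\Pr(Y\in\Omega)\ge7/8$. The function $F^\circ$ is non-decreasing along rays, and $Y,Z$ are symmetric. Hence
\[
(2-F(0))\pi-e_Y\ \le\ \E[F^\circ(2Y/n^r)\one_{Y\in\Omega}]\ \le\ \E F^\circ(Z)\ \le\ 1+e_Z-F(0).
\]
It follows that $e_0+e_Z+e_Y\ge2\pi-1\ge3/4$.
\end{proof}

For fixed $r$ the size bound is $\exp(\Omega(N^{1/(2r+1)}))$. By Theorem~\ref{thm:norm} with $D=1$, it is optimal up to a logarithmic factor in the exponent.

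\section{Depth for Metrics}

\subsection{Application: Graph Distances}

Could an encoder do the work of the missing layers? We show that it cannot, even on a finite graph. In a \textbf{Cartesian power} of a graph, one component moves at each step, so distances add. In a \textbf{strong power}, all components may move at once, so the distance is their maximum. Let $G_0$ be the $n$th strong power of a path with $N^{12}$ vertices. Let $G_h$ be the $n$th strong power of the $n$th Cartesian power of $G_{h-1}$. Then $G_r$ is a grid world on $\{0,\dots,N^{12}-1\}^N$, and its shortest path metric is $\norm{y-x}$.

\begin{theorem}[Encoders do not replace depth]\label{thm:graph}
Let $1\le k\le r$. Suppose that a non-negative $F\in\D_k(S)$ and an arbitrary encoder, into a latent space of any finite dimension, represent the metric of $G_r$ with distortion $D$. Then
\[
D\ \ge\ c_r\left(\frac{n}{\ln(2SN^3)}\right)^{r+1-k}.
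\]
\end{theorem}

The proof smooths the encoder and averages the head over its Jacobians. Averaging only adds width, so Lemma~\ref{lem:main}(a) still applies. The upper bounds of Theorem~\ref{thm:norm} carry over with the identity encoder.

The same bound limits other shallow models. Call $|\ell|$, for linear $\ell$, a $0$-fold \textbf{symmetric sum}. A $k$-fold symmetric sum applies a norm that is invariant under permutations and sign changes to at most $S$ $(k-1)$-fold symmetric sums. These include the iterated product spaces used in nearest neighbor search \citep{aik,annrw}.

\begin{corollary}[Shallow heads are nearly Euclidean]\label{cor:euclid}
Fix $0<\epsilon<1/2$. In each case below, the head has distortion at least $N^{1/2-\epsilon}$ on $G_r$ under every encoder.
\begin{enumerate}
\item[(i)] The head is a $k$-layer Deep Norm or a $k$-fold symmetric sum with $S\le\exp(N^\delta)$. Here $k$ is fixed, $r$ and $\delta>0$ are suitable constants depending on $k$ and $\epsilon$, and $n$ is large.
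\item[(ii)] The head is a $k$-layer Deep Norm with $k\le\epsilon r$ and $S\le e^{r^2}$. Here $n=r^{\lceil20/\epsilon\rceil}$ and $r$ is large.
\end{enumerate}
\end{corollary}

By (i) and Proposition~\ref{prop:classes}, a symmetric Wide Norm with $\exp(N^\delta)$ components can be within $N^\epsilon$ of the Euclidean guarantee $\sqrt N$ on a distance that a linear-size, constant-depth Deep Norm represents exactly. In (ii), $r=\Theta_\epsilon(\log N/\log\log N)$ and $e^{r^2}$ is superpolynomial in $N$. With polynomial pools, depth of this order is thus both necessary for a substantial gain over $\sqrt N$ and sufficient for exact representation.

\subsection{Neural Metrics}

A Neural Metric \citep{pitis} has the head $H=\mathrm{maxmean}_i\,f_i(F_i)$. Here the $F_i$ are asymmetric semi-norms, $\mathrm{maxmean}$ is a convex combination of the maximum and the mean, and each $f_i$ is a finite minimum of non-decreasing affine functions with $f_i(0)=0$. Let $F$ be the head obtained by replacing each $f_i$ with its first linear piece. On a continuous domain the concave activations do not help.

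\begin{proposition}\label{prop:neural}
If $F\in\D_k(S)$ with $1\le k\le r$, then the bound of Theorem~\ref{thm:graph} holds for the head $H$, under any encoder, on every non-empty open subset of $(\R^N,\norm{\cdot})$.
\end{proposition}

\subsection{Worst-Case Distortion}

The hierarchy above concerns structured distances. For the worst finite metrics the picture is different: depth and pool size matter only through $k\log S$.

\begin{theorem}[Asymptotic distortion]\label{thm:worst}
Let $k\ge1$, $S\ge2$ and $|V|\ge2$. Over all symmetric metrics on a finite set $V$, the largest value of the optimal distortion by $k$-layer Deep Norms with pool size $S$ and arbitrary encoders is
\[
\Theta\!\left(1+\frac{\log|V|}{k\log S}\right),
\]
with absolute implied constants.
\end{theorem}

The upper bound uses a finite network. In particular, MaxReLU Deep Norms with $k$ hidden layers, unlimited width and a linear read-out have worst-case distortion $\Theta(1+\log|V|/k)$. The Euclidean value is $\Theta(\log|V|)$ \citep{bourgain,llr}.

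\section{Discussion and Other Related Work}

The closest work on convex networks treats pools of size two. \citet{valerdi} and \citet{bakaev} prove depth lower bounds for exact computation at any width, and \citet{bby} study approximation in the same setting. In that model, a maximum of many numbers is already hard. Here it costs one layer, and the obstruction is the alternation of sums and maxima. \citet{hertrich} derive size lower bounds for ICNNs from extension complexity. Those bounds hold at every depth and so do not separate depths. To our knowledge, Theorems~\ref{thm:norm} and~\ref{thm:icnn} are the first exponential separations between all adjacent depths of convex networks with large pools.

For unconstrained ReLU networks, \citet{safran} recently proved an exponential hierarchy between all adjacent depths, using a distribution supported at exponential distance from the origin. Under regularity assumptions, such a hierarchy at polynomial scales would imply new threshold circuit lower bounds \citep{vardi}. Theorem~\ref{thm:icnn} works at polynomial scales, but only against convex networks.

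The series-parallel norm is a real-valued analogue of the functions behind the depth hierarchies for Boolean circuits \citep{sipser,hastad} and monotone threshold circuits \citep{yao,hg}. The vectors $Y$ and $Z$ are signed versions of their minterms and maxterms. Comparing a row with a transversal goes back to the inequality of \citet{ks}, which obstructs embeddings of $\ell_2(\ell_1)$ into $L_1$; \citet{ns} gave a metric version. Lemma~\ref{lem:main} is an inequality of this kind for hosts with any number of levels. \citet{annrw} showed that no single space of small dimension hosts all $N$-dimensional norms with distortion $N^{1/2-\epsilon}$. Corollary~\ref{cor:euclid} gives one explicit norm that defeats every bounded-depth symmetric sum, even one chosen for that norm.

Several steps adapt known methods. Lemma~\ref{lem:hit} is in the spirit of percolation estimates on trees \citep{lyons}. Controlling a tail by conditional expectations, as in Lemma~\ref{lem:conc}, follows an idea of \citet{kimvu}. The smoothing in Theorem~\ref{thm:graph} is a discrete form of the argument of \citet{gns}. Theorem~\ref{thm:worst} combines the embeddings of \citet{bourgain} and \citet{mat96} with the extrapolation argument of \citet{mat97}, applied once per layer. See \citet{naor} for bounds on expanders in terms of latent dimension.

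Our results have limits. The series-parallel norm uses pools of size up to $2n$, so we do not separate adjacent depths of networks that use only ReLUs or pairwise maxima. The graph $G_r$ has $N^{12N}$ vertices. Concave activations are covered only on continuous domains. The results concern representation and say nothing about training.

\section{Conclusion}

We determined what each max-pooling layer is worth to a Deep Norm on series-parallel distances, and showed that neither width nor an encoder can make up for a missing layer unless the pools are exponentially large. We also found the worst-case distortion of Deep Norms on finite symmetric metrics. It remains open whether some polynomial-size Deep Norm requires depth $N^{\Omega(1)}$ to be approximated at polynomial size, and whether our separations hold on graphs small enough for the size bound to be polynomial in the number of vertices.

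\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:classes}}

The activations in (i) are $\alpha\max(a,0)+\beta a$ and the pair $\big(\max(a,b),\ \alpha\max(a,0)+\beta\max(b,0)\big)$, with $\alpha,\beta\ge0$. Each output is a non-negative combination of pools of size at most two. MaxMean is a non-negative combination of one pool and its arguments.

In (ii), the cases $q=1$ and $q=\infty$ are immediate. For $1<q<\infty$, take independent $\xi_s$ with $\Pr(\xi_s\le t)=\exp(-t^{-q})$. These have finite mean, and for $a\ge0$ the variable $\max_sa_s\xi_s$ has the law of $\norm{a}_q\,\xi_1$. So $\norm{a}_q$ is a constant multiple of $\E\max_s\xi_sa_s$. Approximating the $\xi_s$ in $L_1$ by finitely valued variables exhibits this as a limit of finite sums of pools.

For (iii), $\norm{Wx}_2$ is a constant multiple of $\E|\langle\gamma,Wx\rangle|$ for a standard Gaussian vector $\gamma$, so it lies in $\D_1(2)$. MaxMean adds one layer. \qed

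\subsection{Proof of Lemma \ref{lem:main}}

We use Talagrand's inequality \citep{tal} in the following form, which follows from \citep[Theorem 1.1]{kr}. Let $g$ be a semi-norm on $\R^N$, and let $X_j$ be independent symmetric vectors with $g(X_j)\le b$. Put $\sigma^2=\sup_\ell\sum_j\E\ell(X_j)^2$, where the supremum is over linear $\ell$ with $|\ell|\le g$. Then, for an absolute constant $K\ge1$ and all $p\ge1$,
\begin{equation}\label{eq:tal}
\Pr\Big(g\big(\textstyle\sum_jX_j\big)>K\big(\E g\big(\sum_jX_j\big)+\sigma\sqrt p+bp\big)\Big)\le e^{-p}.
\end{equation}
Put $\Lambda=5Kp$, and recall that $1\le p\le n$ and $N\ge8$. The tree has at most $N$ nodes.

Call $f$ \textbf{balanced} if it is convex, even and zero at the origin. Then $f\ge0$, and $f(\lambda x)\le\lambda f(x)$ for $0\le\lambda\le1$. For convex $F$, the function $F^\circ$ is balanced and depends linearly on $F$. We say that $Y_v$ or $Z_v$ \textbf{visits} a node $u\subseteq v$ if its support meets $u$. For balanced $f$, define
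\[
m_f(u)=\E f(Z_u),\qquad\qquad M_f(Y_v)=\max\{m_f(u):\ Y_v\text{ visits }u\}.
\]
Two consequences of Jensen's inequality will be used repeatedly.
\begin{itemize}
\item[\textbf{J1}] Given their supports, $Y_v$ and $Z_v$ have independent uniform signs. So setting a fixed set of their coordinates to zero cannot increase the expectation of a convex function.
\item[\textbf{J2}] Given the set of rank-$t$ nodes that it visits, $Z_v$ is a sum of independent centered vectors $Z_u$, one for each such node. So the conditional expectation of $f(Z_v)$ is at least $m_f(u)$ for each of these $u$.
\end{itemize}

\begin{lemma}[Visits]\label{lem:hit}
For balanced $f$ and every node $v$, $\E M_f(Y_v)\le(r+1)^2m_f(v)$.
\end{lemma}

\begin{proof}
Fix a set $B$ of nodes of rank $t$. For $u$ of rank $h\ge t$, let $y(u)$ and $z(u)$ be the probabilities that $Y_u$ and $Z_u$ visit a node of $B$. We claim that $z(u)\ge y(u)/(h-t+1)$. For $h=t$ the two probabilities are equal. For $h>t$, put $\kappa=h-t$. A union bound gives $y(u)\le\frac1n\sum_{i,j}y(u_{ij})$. By induction and the inequality $1-e^{-x}\ge x/(1+x)$,
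\[
z(u)=1-\prod_i\Big(1-\frac1n\sum_jz(u_{ij})\Big)\ \ge\ 1-e^{-y(u)/\kappa}\ \ge\ \frac{y(u)}{\kappa+1}.
\]
Now take $B=\{u\text{ of rank }t:m_f(u)>\tau\}$ and integrate over $\tau>0$. The expected maximum of $m_f$ over the rank-$t$ nodes visited by $Y_v$ is at most $r+1$ times the same quantity for $Z_v$. The latter is at most $m_f(v)$ by \textbf{J2}. Summing over $t$ finishes the proof.
\end{proof}

Suppose that some nodes are declared \textbf{heavy} and the others \textbf{light}. Obtain $Y'_u$ and $Z'_u$ from $Y_u$ and $Z_u$ by zeroing every coordinate that lies in a heavy node $w\subseteq u$. Both vanish if $u$ is heavy. If $u$ is light, they satisfy the same recursions as $Y_u$ and $Z_u$.

\begin{lemma}[Variance]\label{lem:var}
Let $\ell$ be linear, and suppose that $\E|\ell(Z'_u)|\le2$ for all $u$. Then every node $u$ of rank $h$ satisfies $\E\ell(Y'_u)^2\le4^{h+2}/n$.
\end{lemma}

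\begin{proof}
Put $\xi_u=\ell(Z'_u)/2$. We prove by induction on $h$ that
\[
\E\xi_u^2\le4^{h+1}\qquad\text{and}\qquad\E\xi_u^4\le16^{h+1}\,\E\xi_u^2 .
\]
We may assume that $u$ is light and that $Q=\E\xi_u^2$ is positive. Then $\xi_u$ is a sum of $n$ independent symmetric variables $\eta_i$, one for each coordinate if $h=0$ and one for each row otherwise. They satisfy $\E\eta_i^4\le16^h\E\eta_i^2$. For $h=0$ this holds because $|\eta_i|\le\E|\xi_u|\le1$. For $h\ge1$ it holds because the law of $\eta_i$ is a mixture of the laws of the $\xi_{u_{ij}}$. Hence $\E\xi_u^4\le3Q^2+16^hQ$. H\"older's inequality gives $Q^3\le(\E|\xi_u|)^2\,\E\xi_u^4$, so $Q^2\le3Q+16^h$. Therefore $Q\le3+4^h\le4^{h+1}$, and $\E\xi_u^4\le(12\cdot4^h+16^h)Q\le16^{h+1}Q$.

A coordinate of $u$ lies in the support of $Y_u$ with probability $n^{-h-1}$, and in that of $Z_u$ with probability $n^{-h}$. Since the signs are independent, $\E\ell(Y'_u)^2=\E\ell(Z'_u)^2/n=4\,\E\xi_u^2/n$.
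\end{proof}

For $\alpha\ge1$, call a balanced $f$ \textbf{$\alpha$-controlled} if, for every node $v$ of rank $h$, there is a set $\Omega_v$ such that
\begin{equation}\label{eq:control}
\Pr(Y_v\notin\Omega_v)\le1/N\qquad\text{and}\qquad\E\big[f\big(Y_v/(\alpha\Lambda^h)\big)\one_{Y_v\in\Omega_v}\big]\le m_f(v).
\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
Suppose either that $f$ is $\alpha$-controlled and $\beta=2\alpha n/p$, or that $f$ is the absolute value of a linear function and $\beta\ge2$. Then every node $v$ of rank $h$ satisfies
\[
\Pr\Big(f\big(Y_v/(\beta\Lambda^h)\big)>M_f(Y_v)\Big)\le N^2e^{-p}.
\]
\end{lemma}

\begin{proof}
In both cases $\beta\ge2$. Put $b_h=\beta\Lambda^h$. Fix $\tau>0$, and declare $u$ heavy if $m_f(u)>\tau$. Let $g$ be the gauge of the closed symmetric convex set $\{f\le\tau\}$. It is a semi-norm. Moreover, $g(x)\le1$ implies $f(x)\le\tau$, and convexity gives $g\le1+f/\tau$.

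By \textbf{J1}, $\E g(Z'_u)\le2$ for all $u$, and $g(e_i)\le2$ for every coordinate $i$ in a light node of rank $0$. So $g(Y'_u)\le2n^h$ always holds for $u$ of rank $h$. We claim that
\begin{equation}\label{eq:tail}
\Pr\big(g(Y'_u)>b_h\big)\le(n^h-1)e^{-p}.
\end{equation}
This is clear if $h=0$ or $u$ is heavy. Otherwise, condition on the row $I$ chosen by $Y_u$, and put
\[
b=b_{h-1},\qquad W_j=Y'_{u_{Ij}},\qquad X_j=W_j\one_{g(W_j)\le b}.
\]
The $X_j$ are independent and symmetric. We bound the terms in \eqref{eq:tal}.

\emph{Variance.} Lemma~\ref{lem:var} applies to every linear $\ell$ with $|\ell|\le g$. It gives $\sigma^2\le4^{h+1}$. Since $b\ge2^h$, we get $\sigma\le2b$.

\emph{Mean.} If $f$ is the absolute value of a linear function, then so is $g$, and $\E g(\sum_jX_j)\le\sigma\le2b$. Suppose instead that $f$ is $\alpha$-controlled. Put $a=\alpha\Lambda^{h-1}$, and let $w$ be a light child of $u$. Obtain $\tilde Y$ from $Y_w$ by negating the coordinates that are zeroed in $Y'_w$. Then $\tilde Y$ has the law of $Y_w$, and $Y'_w=(Y_w+\tilde Y)/2$. With probability at least $1-2/N$, both $Y_w$ and $\tilde Y$ lie in $\Omega_w$. Using $g\le1+f/\tau$ and \eqref{eq:control},
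\[
\E g(Y'_w)\ \le\ \E[g(Y_w)\one_{Y_w\in\Omega_w}]+\frac{4n^{h-1}}{N}\ \le\ a\Big(1+\frac{m_f(w)}{\tau}\Big)+1\ \le\ 3a .
\]
Heavy children contribute zero. So $\E g(\sum_jX_j)\le3na=\frac32pb$.

In both cases the mean is at most $2pb$. By \eqref{eq:tal}, $g(\sum_jX_j)\le5Kpb=b_h$ except with probability $e^{-p}$. By induction, $X_j=W_j$ for all $j$ except with probability $n(n^{h-1}-1)e^{-p}$. As $n\ge2$, this proves \eqref{eq:tail}.

If $M_f(Y_v)\le\tau$, then $Y_v$ visits no heavy node, and $Y'_v=Y_v$. Hence, for every $\tau>0$,
\[
\Pr\big(M_f(Y_v)\le\tau<f(Y_v/b_h)\big)\le Ne^{-p}.
\]
The variable $M_f(Y_v)$ takes at most $N$ values. Let $\tau$ decrease to each of them in turn, and add the resulting bounds.
\end{proof}

\begin{lemma}[Pooling]\label{lem:pool}
Let $H=\max(F_1,\dots,F_{S'})$ with each $F_s$ convex. Suppose either that every $F_s^\circ$ is $\alpha$-controlled and $\beta=2\alpha n/p$, or that every $F_s$ is affine and $\beta=2$. Then every node $v$ of rank $h$ satisfies
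\[
\Pr\Big(H^\circ\big(Y_v/(4\beta\Lambda^h)\big)>M_{H^\circ}(Y_v)\Big)\le2S'N^2e^{-p}.
\]
\end{lemma}

\begin{proof}
Order the arguments so that $F_1(0)=H(0)$. Let $\ell_s$ be a subgradient of $F_s$ at $0$, and put $\gamma_s=H(0)-F_s(0)\ge0$ and $\Delta_s=|\ell_s-\ell_1|/2$. Let $\mathcal P$ consist of the $2S'$ pairs $(F_s^\circ,\gamma_s)$ and $(\Delta_s,\gamma_s)$. We claim that
\begin{equation}\label{eq:sandwich}
\max_{(f,\gamma)\in\mathcal P}\big(f(x)-\gamma\big)\ \le\ H^\circ(x)\ \le\ \max_{(f,\gamma)\in\mathcal P}\big(f(4x)-\gamma\big).
\end{equation}
The inequality $H\ge F_s$ gives $H^\circ\ge F_s^\circ-\gamma_s$. The inequality $H(x)+H(-x)\ge F_s(x)+F_1(-x)$ gives $H^\circ\ge(\ell_s-\ell_1)/2-\gamma_s/2$. Since $H^\circ$ is even, $H^\circ\ge\Delta_s-\gamma_s$. This proves the left side.

For the right side, $F_s(-x)\ge F_s(0)-\ell_s(x)$ implies $F_s(x)\le2F_s^\circ(x)+F_s(0)+\ell_s(x)$. So
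\[
H(x)-H(0)-\ell_1(x)\le\max_s\big(2F_s^\circ(x)+2\Delta_s(x)-\gamma_s\big).
\]
Average over $\pm x$, and use $4f(x)\le f(4x)$ for balanced $f$. This proves \eqref{eq:sandwich}.

The left side of \eqref{eq:sandwich} gives $m_f(u)-\gamma\le m_{H^\circ}(u)$ for all $u$, and so $M_f-\gamma\le M_{H^\circ}$. Apply Lemma~\ref{lem:conc} to each of the $2S'$ functions $f$, and then use the right side of \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Put $\alpha_t=(10(r+1)^2)^t(n/p)^{t-1}$ for $t\ge1$. Let $\beta_1=2$, and let $\beta_t=2\alpha_{t-1}n/p$ for $t\ge2$. Then $\alpha_t=5(r+1)^2\beta_t$, the $\alpha_t$ increase, and
\[
\alpha_k\Lambda^r\le(200Kr^2)^r\,n^{k-1}p^{r+1-k}\le A .
\]
By the choice of $p$, we have $2SN^2e^{-p}=1/N$.

(a) We prove by induction on $t$ that every $F\in\D_t(S)$ and every node $v$ of rank $h$ satisfy
\begin{equation}\label{eq:ind}
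\E F^\circ(Y_v)\le\alpha_t\Lambda^h\,m_{F^\circ}(v).
\end{equation}
By homogeneity, this implies that $F^\circ$ is $\alpha_t$-controlled. Inequality \eqref{eq:ind} is preserved by sums and pointwise limits, so it suffices to treat a pool $H$ of members of $\D_{t-1}(S)$.

By Lemma~\ref{lem:pool}, $H^\circ(Y_v)\le4\beta_t\Lambda^hM_{H^\circ}(Y_v)$ except with probability $1/N$. To bound the exceptional part, let $i$ be a coordinate of a rank-$0$ node $u\subseteq v$. The vector $Z_v$ visits $u$ with probability $n^{-h}$. By \textbf{J1} and \textbf{J2}, $H^\circ(e_i)\le m_{H^\circ}(u)\le n^hm_{H^\circ}(v)$. Since $H^\circ$ is a semi-norm and $Y_v$ has $n^h$ non-zero entries, $H^\circ(Y_v)\le N\,m_{H^\circ}(v)$ always holds. Lemma~\ref{lem:hit} now gives
\[
\E H^\circ(Y_v)\le\big(4\beta_t\Lambda^h(r+1)^2+1\big)m_{H^\circ}(v)\le\alpha_t\Lambda^h\,m_{H^\circ}(v).
\]
This proves \eqref{eq:ind}. At the root it yields (a), because $Y$ and $Z$ are symmetric and $F(0)=0$.

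(b) Let $S_t$ be the total size of the first $t$ layers. We construct sets $\Omega_v^t$ with $\Pr(Y_v\notin\Omega^t_v)\le2S_tN^2e^{-p}\le1/N$ such that \eqref{eq:control} holds, with $\alpha=\alpha_t$ and these sets, for $f=H^\circ$ and every pool $H$ in the first $t$ layers. Because the sets are shared, \eqref{eq:control} then holds for $F^\circ$ whenever $F$ is an affine function plus a non-negative combination of these pools.

Start with $\Omega^0_v=\R^N$. Given the sets for $t-1$, Lemma~\ref{lem:pool} applies with $\beta=\beta_t$ to each pool of layer $t$. Obtain $\Omega^t_v$ from $\Omega_v^{t-1}$ by removing the values of $Y_v$ that are exceptional for any of these pools. The probability bound follows by a union bound. On $\Omega^t_v$, each new pool satisfies
\[
H^\circ\big(Y_v/(\alpha_t\Lambda^h)\big)\le(r+1)^{-2}H^\circ\big(Y_v/(4\beta_t\Lambda^h)\big)\le(r+1)^{-2}M_{H^\circ}(Y_v),
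\]
so Lemma~\ref{lem:hit} gives \eqref{eq:control}. Earlier pools still satisfy \eqref{eq:control}, since $\alpha$ has grown and the sets have shrunk. Taking $t=k$ at the root, and using $\alpha_k\Lambda^r\le A$, proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:graph}}

We may assume that $p\le n$ and $D\le N$, since otherwise the bound is trivial. Let $\rho(a)=\max(F(a),F(-a))$. This is a semi-norm on the latent space, and $|F(a)-F(a')|\le\rho(a-a')$. By \eqref{eq:dist}, $\rho(\phi(x)-\phi(y))\le N\norm{x-y}_1$.

Put $w=N^4$, $t=N^7$ and $L=N^{11}$. Let $U$ be uniform on $\{0,\dots,w-1\}^N$, and let $X$ be uniform on $\{t+1,\dots,t+L\}^N$. All points used below lie in the grid. Define
\[
\psi(x)=\E\phi(x+U),\qquad \partial_i\psi(x)=\psi(x+e_i)-\psi(x),\qquad J_xz=\sum_iz_i\,\partial_i\psi(x).
\]
The function $\bar F(z)=\E F(J_Xz)$ is a finite average of copies of $F$ composed with linear maps. So $\bar F\in\D_k(S)$.

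Fix $z\in\{-1,0,1\}^N$, and put $\theta(x)=F(\psi(x+z)-\psi(x))$. By convexity, $0\le\theta\le D\norm{z}\le N^2$.

\emph{Linearization.} Changing one coordinate at a time gives $\psi(x+z)-\psi(x)=\sum_iz_i\,\partial_i\psi(x+\zeta_i)$ for some $\zeta_i\in\{-1,0,1\}^N$. The total variation distance between $U$ and $U+\zeta_i$ is at most $N/w$, and $\rho(\phi(y+e_i)-\phi(y))\le N$ for all $y$. Hence $\rho(\partial_i\psi(x+\zeta_i)-\partial_i\psi(x))\le2N^2/w$. Summing over $i$,
\begin{equation}\label{eq:lin}
|F(J_xz)-\theta(x)|\le2N^3/w=2/N .
\end{equation}

\emph{Lower bound on $\theta$.} We have $\rho(\psi(x)-\phi(x))\le N^2w$. By subadditivity and \eqref{eq:dist},
\[
\sum_{j=0}^{t-1}\theta(X+jz)\ \ge\ F\big(\psi(X+tz)-\psi(X)\big)\ \ge\ t\norm{z}-2N^2w .
\]
The total variation distance between $X$ and $X+jz$ is at most $Nt/L$. So $\E\theta(X+jz)\le\E\theta(X)+N^3t/L=\E\theta(X)+1/N$. Dividing by $t$ gives $\E\theta(X)\ge\norm{z}-3/N$.

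Together with \eqref{eq:lin}, these bounds show that $\norm{z}-5/N\le\bar F(z)\le D\norm{z}+2/N$. By \eqref{eq:YZ}, $\E\bar F(Y)\ge n^r/2$ and $\E\bar F(Z)\le2D$. Lemma~\ref{lem:main}(a) gives $D\ge n^r/(4A)=c_r(n/p)^{r+1-k}$. \qed

\subsection{Proofs of Corollary \ref{cor:euclid} and Proposition \ref{prop:neural}}

\begin{proof}[Proof of Corollary \ref{cor:euclid}]
For Deep Norms in (i), take $r=\lceil k/\epsilon\rceil$ and $\delta=\epsilon/(4r+2)$. Then $(r+1-k)/(2r+1)\ge1/2-\epsilon/2$, and $p\le2n^{\epsilon/2}$ for large $n$. Theorem~\ref{thm:graph} gives $D\ge c_r2^{-r}N^{1/2-3\epsilon/4}$, which exceeds $N^{1/2-\epsilon}$ for large $n$.

For symmetric sums we use \citep[Theorem 4.2]{annrw}. It implies that every norm on $\R^S$ invariant under permutations and sign changes is within a factor $2$ of a maximum of $S^{O(1)}$ non-negative combinations of the norms $T_j$, where $T_j(a)$ is the sum of the $j$ largest $|a_s|$. Let $B$ contain each index independently with probability $1/j$. For $a\ge0$,
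\[
T_j(a)/(ej)\ \le\ \E\max_{s\in B}a_s\ \le\ 2T_j(a)/j ,
\]
where an empty maximum is zero. On the left, each of the $j$ largest entries is the only one of them in $B$ with probability at least $1/(ej)$. On the right, the maximum is at most the $j$th largest entry plus the sum of those among the $j$ largest that lie in $B$. Symmetric norms are monotone on the positive orthant, so these factors multiply across levels. A $k$-fold symmetric sum is therefore within a factor $(4e)^k$ of a member of $\D_{2k+1}(S^{O(1)})$. Apply the previous case with $2k+1$ layers and $\epsilon/2$, and halve $\delta$.

In (ii), $\ln N=O_\epsilon(r\log r)$, so $p\le2r^2$ for large $r$. Theorem~\ref{thm:graph} then gives, for large $r$,
\[
D\ \ge\ c_r(2r^2)^{-r}n^{(1-\epsilon)r}\ \ge\ r^{-5r}n^{(1-\epsilon)r}\ \ge\ n^{(1-5\epsilon/4)r}\ \ge\ N^{1/2-\epsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:neural}]
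Each $f_i$ is either identically zero, or non-decreasing and linear with positive slope near $0$. MaxMean is at least the mean. So there is $\tau>0$ such that $H(a)\le\tau$ forces every non-zero $f_i$ to be evaluated on its first piece, and then $H(a)=F(a)$. Suppose that $H$ has distortion $D$ on an open set. This set contains a scaled translate of the vertex set of $G_r$ with diameter at most $\tau/D$. On this copy $H$ agrees with $F$, and Theorem~\ref{thm:graph} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:worst}}

Below, $C$ and $c$ denote positive absolute constants.

\emph{Lower bound.} It suffices to treat large $|V|$, and we may discard a point to make $|V|$ even. Take a $3$-regular expander on $V$, and let $\E_{x\sim y}$ average over its edges. Its average distance is at least $c\log|V|$. Edge expansion gives $\E_x|u(x)|\le C\,\E_{x\sim y}|u(x)-u(y)|$ for every real function $u$ with median zero. We first deduce that, for $u:V\to\R^S$,
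\begin{equation}\label{eq:poincare}
\E_x\norm{u(x)-\E u}_\infty\le C_1\ln S\ \E_{x\sim y}\norm{u(x)-u(y)}_\infty .
\end{equation}
Translate $u$ so that each coordinate has median zero. The left side is then at most $2\,\E\norm{u}_\infty$. Put $q=1+\ln S$, so that $\norm{a}_\infty\le\norm{a}_q\le e\norm{a}_\infty$. Define $\Psi(a)_s=\mathrm{sign}(a_s)|a_s|^q/\norm{a}_q^{q-1}$, with $\Psi(0)=0$. This map preserves signs and satisfies $\norm{\Psi(a)}_1=\norm{a}_q$. By differentiation and H\"older's inequality, it is $(2q-1)$-Lipschitz from $\ell_q$ to $\ell_1$. Applying the scalar inequality to each coordinate of $\Psi\circ u$ and summing proves \eqref{eq:poincare}.

Next we show by induction on $k$ that, for $F\in\D_k(S)$ and any $\phi$ with mean zero,
\begin{equation}\label{eq:exp}
\E_xF(\phi(x))\le2C_1k\ln S\ \E_{x\sim y}F^\circ(\phi(x)-\phi(y)).
\end{equation}
Both sides vanish for linear $F$, and the inequality is preserved by sums and limits. Let $H=\max_sF_s$ be a pool. Subtracting a linear minorant of $H$ from every $F_s$ changes neither side, so we may assume $H\ge0$. Put $u_s=F_s\circ\phi$. Subadditivity gives $|u_s(x)-u_s(y)|\le2H^\circ(\phi(x)-\phi(y))$. Also,
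\[
\E_xH(\phi(x))\le\max_s\E u_s+\E_x\norm{u(x)-\E u}_\infty .
\]
Bound the first term by the induction hypothesis and $F_s^\circ\le H^\circ$, and the second by \eqref{eq:poincare}. This proves \eqref{eq:exp}.

Now suppose that \eqref{eq:dist} holds, and center $\phi$. Applying \eqref{eq:exp} to $\phi$ and $-\phi$ gives
\[
c\log|V|\ \le\ \E_{x,y}F(\phi(y)-\phi(x))\ \le\ \E_yF(\phi(y))+\E_xF(-\phi(x))\ \le\ 4C_1Dk\ln S .
\]

\emph{Upper bound.} Put $R=S^k$ and $t=\lceil\log|V|/\log R\rceil$. A maximum of at most $R$ linear functions lies in $\D_k(S)$. For $1\le j\le t$, draw $\lfloor R/2\rfloor$ independent sets $B_{j,i}\subseteq V$, each containing every point independently with probability $R^{-j}$. Define
\[
\hat d(x,y)=\sum_{j=1}^t\E\max_i\big|d(x,B_{j,i})-d(y,B_{j,i})\big|,
\]
with $d(\cdot,\emptyset)=0$. The expectations are finite sums. So $\hat d$ is computed by a finite $k$-layer Deep Norm from the encoder $x\mapsto(d(x,B))_{B\subseteq V}$. Clearly $\hat d\le t\,d$.

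Fix $x\ne y$. Let $a_j$ be the least radius at which the closed balls around $x$ and $y$ both contain at least $R^j$ points, capped at $d(x,y)/2$. Then $a_0=0$ and $a_t=d(x,y)/2$. Suppose that $a_j>a_{j-1}$. One of the two open balls of radius $a_j$, say the one around $x$, has fewer than $R^j$ points. It is disjoint from the closed ball of radius $a_{j-1}$ around $y$, which has at least $R^{j-1}$ points. A set $B_{j,i}$ misses the first ball with probability at least $1/4$. Independently, it meets the second with probability at least $1/(2R)$. When both happen, $d(x,B_{j,i})-d(y,B_{j,i})\ge a_j-a_{j-1}$. Since $\lfloor R/2\rfloor\ge R/3$, this occurs for some $i$ with probability at least $1-e^{-1/24}$. Summing over $j$ gives $\hat d\ge c\,d$. The distortion is therefore $O(t)=O(1+\log|V|/(k\log S))$. \qed

\end{document}
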